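# Sharp Solvability Conditions and an Exact Nash Test for Prospect Theoretic Pursuit-Evasion Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the fully actuated pursuit-evasion (PE) differential game of Wang, Yang and Wang, whose players evaluate a random quadratic index by Cumulative Prospect Theory (CPT). Firstly, when one player has the larger control capability in every direction, the coupled Riccati equations have a stabilizing solution if a linear matrix inequality holds, and only if it holds with a second constant. Both constants are optimal, and they coincide for proportional capabilities. An explicit capture region follows without assuming a continuous branch of solutions. Secondly, a necessary and sufficient test is given for a self-consistent stabilizing solution to be a CPT-Nash equilibrium. Finally, when all gain and loss exponents are below one, a capturing equilibrium in linear feedback laws exists for some initial state if and only if the pursuer is stronger in every direction. It then exists for all sufficiently distant initial states.

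## I. Introduction

In a pursuit-evasion (PE) differential game, two players steer their relative position with opposite aims [2], [3]. For rational players with integrator dynamics and a quadratic index, capture is decided by comparing two control capability matrices. Human players, however, weigh losses more than gains and distort probabilities, as described by Cumulative Prospect Theory (CPT) [4]. The resulting payoffs are not concave, which complicates the search for equilibria [5].

The closest work is that of Wang, Yang and Wang [1], who formulated the CPT-based PE game. Their Theorem 1 gives sufficient conditions for capture and a CPT-Nash equilibrium in three scenarios. For unequal capabilities, these conditions contain auxiliary constants that must be searched for, and a continuous branch of stabilizing solutions of the algebraic Riccati equations (AREs) is assumed. The theorem has no converse.

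On the other hand, the classical theory does not settle this problem. Brouwer's theorem was applied to coupled AREs in [6] under norm conditions, and scalar games have been studied in detail [7], [8]. Nonlinear functions of quadratic indices [9] and quadratic constraints [10] have been treated for a single decision maker.

The question addressed here is therefore: *where are the limits of capture under irrational perception?* The contributions are as follows.

1. When one player is stronger in every direction, an identity reduces the AREs to a fixed-point equation for one symmetric matrix. This gives a sufficient and a necessary solvability condition with optimal constants (Proposition 3), and a capture region that needs no branch assumption (Proposition 4).

2. For arbitrary capabilities, the Nash property of a self-consistent stabilizing solution is characterized exactly (Proposition 5). For equal capabilities, and for scalar games, this decides the existence of equilibria of the Riccati form used in [1].

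3. If the evader's loss exponent is below one, no capturing equilibrium in linear feedback laws exists unless the pursuer is stronger in every direction (Proposition 6). If all four exponents are below one, that condition is also sufficient at long range.

Section II recalls the model. Section III states the main result, and Section IV proves it. Section V gives examples and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. Inequalities between symmetric matrices are in the semidefinite order, and $n_+(X)$ counts the positive eigenvalues of $X$. The fact that $0\le X\le Y$ implies $X^{1/2}\le Y^{1/2}$ is used throughout.

## II. Model of Irrational Perceptions

The model is that of [1], in arbitrary dimension $n$.

### A. Bayesian PE Differential Game

The relative state obeys
$$\dot x=B_1u-B_2v,\qquad x(0)=x_0\neq0, \tag{1}$$
where $B_1,B_2\in\mathbb R^{n\times n}$ are nonsingular. For positive definite $Q_r,R,\Pi,\Sigma_q$, let
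$$J_r=\int_0^\infty(x^TQ_rx+u^TRu-v^T\Pi v)\,dt,\qquad \sigma=\int_0^\infty x^T\Sigma_qx\,dt. \tag{2}$$
The state weight is $Q_r+\eta\Sigma_q$ with common prior $\eta\sim\mathcal N(0,1)$, so the realized index is $J_r+\eta\sigma$. The capability matrices are $S_1=B_1R^{-1}B_1^T$ and $S_2=B_2\Pi^{-1}B_2^T$, and $\Delta=S_1-S_2$.

### B. CPT-Based PE Differential Game

Player $i$ has gain and loss exponents $\alpha_i,\beta_i\in(0,1]$ and a loss multiplier $\epsilon_i\ge1$. Probabilities are weighted by $w_i(p)=\exp\{-(-\ln p)^{\gamma_i}\}$ with $\gamma_i\in(0,1]$. Let $\Phi$ be the standard normal distribution function. Let $\chi_i^+$ and $\chi_i^-$ be the values of $\int_0^\infty w_i(1-\Phi(h^{1/l}))\,dh$ at $l=\alpha_i$ and $l=\beta_i$. By [1, Proposition 2], the perceived indices are
$$J_1=J_r+f_1(\sigma),\quad J_2=J_r-f_2(\sigma),\quad f_i(s)=\epsilon_i\chi_i^-s^{\beta_i}-\chi_i^+s^{\alpha_i}. \tag{3}$$

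A response to the opponent's feedback law is *admissible* if the control and the resulting state are square integrable. In that case $x(t)\to0$.

**Definition 1 (Capturing CPT-Nash equilibrium).** Constant linear feedback laws $u^*,v^*$, each admissible against the other, form a *capturing CPT-Nash equilibrium* at $x_0$ if
$$J_1(u^*,v^*)\le J_1(u,v^*),\qquad J_2(u^*,v^*)\ge J_2(u^*,v) \tag{4}$$
for all admissible responses $u$ and $v$.

For a *level* $y>0$, put
$$\Psi_1=f_1'(y),\quad \Psi_2=-f_2'(y),\quad \mathcal Q_i=Q_r+\Psi_i\Sigma_q,\quad d=\Psi_1-\Psi_2.$$
These quantities have finite limits as $y\to\infty$. With symmetric $P_1,P_2$ and $W=P_1-P_2$, the controllers and AREs of [1, (39)–(40)] read
$$u^*=-R^{-1}B_1^TP_1x,\qquad v^*=-\Pi^{-1}B_2^TP_2x, \tag{5}$$
$$\mathcal Q_1=P_1\Delta P_1+WS_2W,\qquad \mathcal Q_2=P_2\Delta P_2-WS_1W. \tag{6}$$

**Definition 2 (Riccati equilibrium).** A solution of (6) is *stabilizing* if $F=-S_1P_1+S_2P_2$ is Hurwitz. Then $M>0$ denotes the solution of
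$$F^TM+MF=-\Sigma_q. \tag{7}$$
A stabilizing solution is *self-consistent* if $x_0^TMx_0=y$. It is a *Riccati equilibrium* if, in addition, (5) satisfies (4).

The equilibria constructed in [1] are of this kind. The matrices $P_i$ are not required to be definite.

## III. CPT-Based PE Capturability and Nash Equilibrium

### A. Main Result

**Problem 1.** Determine when (6) has a self-consistent stabilizing solution, and when such a solution satisfies (4).

The nonlinearity of perception is measured by
$$\mathcal R_i(s,y)=f_i(y)+f_i'(y)(s-y)-f_i(s),\qquad L_i(y)=\sup_{s>0,\ s\ne y}\frac{s\,\mathcal R_i(s,y)}{(s-y)^2}. \tag{8}$$
For a stabilizing solution and $s>0$, define
$$\mathcal E_i(s)=\sup\{x_0^TXx_0-\mu s:\ X=X^T,\ \mu\in\mathbb R,\ F^TX+XF-XS_iX+\mu\Sigma_q\ge0\}. \tag{9}$$
By a Schur complement, (9) is a semidefinite program.

Four scenarios are distinguished. The first three are those of [1].

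- **Scenario 1:** $S_1>S_2$.
- **Scenario 2:** $S_1<S_2$.
- **Scenario 3:** $S_1=S_2$.
- **Scenario 4:** all remaining cases.

In Scenarios 1–2, the state is replaced by $(\pm\Delta)^{-1/2}x$, so that $\Delta=\pm I$ without loss of generality. Formulas (10)–(15) refer to these coordinates. Set
$$(\mathcal A,\mathcal B,S_w)=\begin{cases}(\mathcal Q_1,\mathcal Q_2,S_2)&\text{in Scenario 1},\\(-\mathcal Q_2,-\mathcal Q_1,S_1)&\text{in Scenario 2}.\end{cases}$$
With $\underline c=\lambda_{\min}(S_w)$ and $\bar c=\lambda_{\max}(S_w)$, let
$$\underline\rho=\sqrt{\frac{\underline c}{1+\underline c}},\quad \rho=\sqrt{\frac{\bar c}{1+\bar c}},\quad \tau=\sqrt{1-\frac{\underline c}{\bar c}},\quad a=\frac{1+\rho}{2\rho},\quad b=\frac{1-\rho}{2\rho}. \tag{10}$$
Thus $\underline\rho^2$ and $\rho^2$ are the extreme eigenvalues of $S_1^{-1}S_2$ in Scenario 1, and of $S_2^{-1}S_1$ in Scenario 2. The central condition, which is independent of coordinates, is
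$$\mathrm C(r):\qquad \mathcal A>0,\qquad -\mathcal A\le r\mathcal B\le\mathcal A. \tag{11}$$

Put $G_\pm=(1\pm\rho)(\mathcal A\pm\rho\mathcal B)$. Under $\mathrm C(\rho)$, define for $c\in[\underline c,\bar c]$ and $t\ge0$
$$K=aG_-^{1/2}+bG_+^{1/2},\qquad H(c,t)=(1-2bc)(G_++tI)^{1/2}+(1+2ac)(G_-+tI)^{1/2}. \tag{12}$$
Both matrices are positive definite, because $1-2bc\ge1/(1+\rho)$ and $G_\pm$ have no common null vector. Two types of solution will be constructed, with the bounds
$$\begin{aligned}\overline m_{\rm I}&=\max_{c\in\{\underline c,\bar c\}}\lambda_{\max}\big(H(c,0)^{-1}\Sigma_q\big),&\overline m_{\rm II}&=\frac{\lambda_{\max}(K)}{(1-\tau)|d|},\\ \underline m_{\rm I}&=\min_{c\in\{\underline c,\bar c\}}\lambda_{\min}\big(H(c,(\rho\tau d\,\overline m_{\rm I})^2)^{-1}\Sigma_q\big),&\underline m_{\rm II}&=\frac{\lambda_{\min}(K)}{|d|}.\end{aligned} \tag{13}$$
These are explicit functions of $y$ and the data. Type II is defined only where $d\ne0$.

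**Theorem 1 (Capturability and Nash equilibrium).** Consider the game (1)–(3).

**(a)** In Scenarios 1–2, the AREs (6) at level $y$ have a stabilizing solution if $\mathrm C(\rho)$ holds, and only if $\mathrm C(\underline\rho)$ holds. For every such pair $(S_1,S_2)$, the constant $\rho$ cannot be decreased and $\underline\rho$ cannot be increased. If $S_1$ and $S_2$ are proportional, $\mathrm C(\rho)$ is necessary and sufficient.

**(b)** In Scenarios 1–2, let $j\in\{{\rm I},{\rm II}\}$. Let $\mathcal I\subset(0,\infty)$ be an interval, possibly a point, on which $\mathrm C(\rho)$ holds, and on which $d\neq0$ if $j={\rm II}$. If
$$\frac{y'}{\underline m_j(y')}\le\|x_0\|^2\le\frac{y''}{\overline m_j(y'')}\quad\text{for some }y',y''\in\mathcal I, \tag{14}$$
then a self-consistent stabilizing solution exists, so (5) achieves capture. It is a Riccati equilibrium if also
$$4L_i(y)\lambda_{\max}(S_i)\,\overline m_j(y)^2\le\lambda_{\min}(\Sigma_q),\qquad y\in\mathcal I,\ i=1,2. \tag{15}$$
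For $n=1$, a Riccati equilibrium exists only if these conditions hold for some $j$ and $\mathcal I$.

**(c)** In every scenario, a self-consistent stabilizing solution at level $y$ is a Riccati equilibrium if and only if
$$\mathcal E_i(s)\ge\mathcal R_i(s,y)\qquad\text{for all }s>0,\ i=1,2. \tag{16}$$

**(d)** In Scenario 3, let $\Xi>0$ solve $\Xi S_1\Xi=\Sigma_q$. A Riccati equilibrium exists if and only if there are $y,k>0$ with
$$\mathcal Q_1(y)=-\mathcal Q_2(y)=k\Sigma_q,\qquad x_0^T\Xi x_0=2y\sqrt k,\qquad k\ge\max\{L_1(y),L_2(y)\}. \tag{17}$$

**(e)** If $\beta_2<1$, Scenarios 2–4 admit no capturing CPT-Nash equilibrium at any $x_0$. If $\alpha_1,\alpha_2,\beta_1,\beta_2<1$, Scenario 1 admits a Riccati equilibrium whenever $\|x_0\|$ is sufficiently large.

*Proof:* See Section IV. ∎

### B. Analysis of Conditions

**Proposition 1.** One has $0\le L_i(y)\le\epsilon_i\beta_i\chi_i^-y^{\beta_i-1}$. Moreover, $L_i=0$ if $\beta_i=1$, and $L_i=f_i'$ if $\alpha_i=\beta_i<1$.

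*Proof:* See Appendix A. ∎

In particular, if all four exponents equal one, then $\mathcal Q_i$ is constant and $\mathcal R_i=0$. Every stabilizing solution is then a Riccati equilibrium at every $x_0$, so the optimality in (a) also concerns equilibria.

Since (16) is exact, it accepts every equilibrium certified by [1, Theorem 1]. The conditions on the data compare as follows.

**Scenario 1.** Condition [1, (31)] gives $\mathcal Q_2>0$, and [1, (29)] excludes $d<0$ by monotonicity of the square root. Hence [1] requires $\mathcal Q_1\ge\mathcal Q_2>0$, together with a smallness condition on $W$. This implies $\mathrm C(1)$, which is stronger than $\mathrm C(\rho)$. Here $\mathcal Q_2$ may be indefinite, negative definite, or larger than $\mathcal Q_1$.

**Scenario 2.** Condition [1, (32)] is $0<\mathcal Q_1<-\mathcal Q_2$, which alone implies $\mathrm C(1)$. Conditions [1, (33)–(34)] are therefore not needed for a stabilizing solution.

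**Scenario 3.** The sufficient bound [1, (37)] is replaced by the exact threshold in (17).

In all three scenarios, the restriction $y>h_c\approx0.69$ of [1] is removed.

**Rational case.** Here $\mathcal Q_i=Q_r$ and $L_i=0$. Condition $\mathrm C(\rho)$ holds in Scenario 1, and Proposition 6 below excludes the other scenarios. The classical criterion $S_1>S_2$ is recovered.

**Remark 1 (Scope).** For $n\ge2$, part (b) is only sufficient. Its estimates (14)–(15) differ from the corresponding ones in [1] and are not claimed to be better in every instance. No existence theorem is given for Scenario 4 with $\beta_2=1$.

## IV. Ancillary Results and Proof of Main Result

### A. An Equivalent Form of the CPT-Based AREs

Expanding the products shows that (6) is equivalent to
$$F^TP_i+P_iF+\mathcal Q_i+P_1S_1P_1-P_2S_2P_2=0,\qquad i=1,2. \tag{18}$$
As in [1], subtraction gives
$$F^TW+WF=-d\,\Sigma_q. \tag{19}$$
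Hence $W=dM$ for every stabilizing solution.

The substitution
$$(S_1,S_2,\mathcal Q_1,\mathcal Q_2,P_1,P_2)\mapsto(S_2,S_1,-\mathcal Q_2,-\mathcal Q_1,-P_2,-P_1)$$
preserves (6), $W$, $F$ and $d$, and exchanges Scenarios 1 and 2. Statements about the AREs are therefore proved in Scenario 1 only.

**Proposition 2.** Every solution of (6) satisfies, for all $\theta\in\mathbb R$,
$$(P_1+\theta P_2)\Delta(P_1+\theta P_2)=(1+\theta)(\mathcal Q_1+\theta\mathcal Q_2)+W(\theta^2S_1-S_2)W. \tag{20}$$
In Scenario 1, put $E=\rho^2S_1-S_2$ and $N_\pm=P_1\pm\rho P_2$. Then $0\le E\le\rho^2\tau^2I$, and (6) is equivalent to
$$N_\pm^2=G_\pm+WEW,\qquad\text{where } W=aN_--bN_+. \tag{21}$$

*Proof:* Adding the equations in (6) gives $P_1\Delta P_2+P_2\Delta P_1=\mathcal Q_1+\mathcal Q_2$. The left side of (20) therefore equals
$$(\mathcal Q_1-WS_2W)+\theta(\mathcal Q_1+\mathcal Q_2)+\theta^2(\mathcal Q_2+WS_1W),$$
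which proves (20).

Since $S_1=I+S_2$, one has $E=(1-\rho^2)(\bar cI-S_2)$, and the bounds on $E$ follow. The formula for $W$ follows from $P_1=(N_++N_-)/2$ and $P_2=(N_+-N_-)/(2\rho)$. Taking $\theta=\pm\rho$ in (20) gives (21).

Conversely, assume (21), and let $\hat{\mathcal Q}_i$ be the right sides of (6). Identity (20) holds with $\hat{\mathcal Q}_i$, so $\hat{\mathcal Q}_1\pm\rho\hat{\mathcal Q}_2=\mathcal Q_1\pm\rho\mathcal Q_2$. Thus $\hat{\mathcal Q}_i=\mathcal Q_i$. ∎

### B. Solvability of the AREs and Capturability Analysis

Under $\mathrm C(\rho)$, the matrices $Z_\pm=(G_\pm+WEW)^{1/2}$ are defined for every symmetric $W$. Choose
$$(N_+,N_-)=(Z_+,Z_-)\ \text{ for type I},\qquad (N_+,N_-)=\operatorname{sign}(d)\,(-Z_+,Z_-)\ \text{ for type II},$$
and set $T_j(y,W)=aN_--bN_+$. By Proposition 2, each fixed point of $T_j(y,\cdot)$ gives a solution of (6), called a solution of type $j$.

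**Proposition 3.** In Scenarios 1–2, the following hold.

(i) Assume $\mathrm C(\rho)$, and $d\ne0$ if $j={\rm II}$. Then a solution of type $j$ exists. Every such solution is stabilizing and satisfies
$$\underline m_jI\le M\le\overline m_jI. \tag{22}$$

(ii) A stabilizing solution exists only if $\mathrm C(\underline\rho)$ holds.

(iii) Fix $(S_1,S_2)$. For each $0<r<\rho$, some game satisfies $\mathrm C(r)$ and has no stabilizing solution. For each $r>\underline\rho$, some game violates $\mathrm C(r)$ and has one.

*Proof:* See Appendix B. ∎

The next step finds the level and the solution simultaneously. The idea is that of Browder's continuation theorem and its derivation from Brouwer's theorem [11], [12].

**Proposition 4.** Let $j$ and $\mathcal I$ be as in Theorem 1(b), and assume (14). Then a self-consistent solution of type $j$ exists at some level in $\mathcal I$.

*Proof:* See Appendix C. ∎

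### C. CPT-Nash Equilibrium and Solution Characterization

**Proposition 5.** Consider a self-consistent stabilizing solution at level $y$. Player $i$'s inequality in (4) holds if and only if $\mathcal E_i(s)\ge\mathcal R_i(s,y)$ for all $s>0$. A sufficient condition is
$$4L_i(y)\,MS_iM\le\Sigma_q. \tag{23}$$
Condition (23) is also necessary when $MS_iM$ is a multiple of $\Sigma_q$.

*Proof:* See Appendix D. ∎

**Proposition 6.** Let the pursuer use $B_1u=Yx$ with a constant matrix $Y$. Unless
$$\mathcal Q_2(\infty)\le Y^T(S_2^{-1}-S_1^{-1})Y, \tag{24}$$
the index $J_2$ is unbounded above over admissible responses. Hence a capturing CPT-Nash equilibrium requires $n_+(\mathcal Q_2(\infty))\le n_+(\Delta)$.

*Proof:* See Appendix E. ∎

The deviations constructed in these two proofs are stabilizing linear feedback laws. Theorem 1 is therefore unchanged if only such responses are admitted.

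**Proof of Theorem 1.** Part (a) follows from Proposition 3, since $\underline\rho=\rho$ for proportional capabilities. Part (c) follows from Proposition 5.

*(b)* Proposition 4 gives a self-consistent stabilizing solution. By (22), $MS_iM\le\lambda_{\max}(S_i)\overline m_j^2I$, so (15) implies (23).

Conversely, let $n=1$ and take a Riccati equilibrium at level $y$. Then $\tau=0$, condition $\mathrm C(\rho)$ holds by (a), and $N_\pm^2=G_\pm$. Moreover,
$$-2F=(1-2b\bar c)N_++(1+2a\bar c)N_->0.$$
If both $N_\pm$ are nonnegative, the solution is of type I. Otherwise they have opposite signs. Then $dM=W=aN_--bN_+$ is nonzero with the sign of $N_-$, so the solution is of type II. In both cases $M=\underline m_j=\overline m_j$. With $\mathcal I=\{y\}$, condition (14) is self-consistency, and (15) is the necessary condition (23).

*(d)* Here (6) reads $\mathcal Q_1=-\mathcal Q_2=WS_1W$, and $F=-S_1W$ is Hurwitz exactly when $W>0$. Since $\mathcal Q_1-\mathcal Q_2=d\Sigma_q$, a stabilizing solution exists exactly when $\mathcal Q_1=-\mathcal Q_2=k\Sigma_q$ with $k=d/2>0$. Then
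$$W=\sqrt k\,\Xi,\qquad M=\frac{\Xi}{2\sqrt k},\qquad 4kMS_iM=\Sigma_q.$$
Self-consistency and Proposition 5 give the other two conditions in (17).

*(e)* If $\beta_2<1$, then $\Psi_2(\infty)\ge0$, so $\mathcal Q_2(\infty)>0$. Proposition 6 then forces $\Delta>0$.

Now let all exponents be below one in Scenario 1. As $y\to\infty$, one has $\mathcal Q_i\to Q_r$ and $L_i\to0$, and $\overline m_{\rm I}$ has a finite positive limit. Since $\rho<1$, both $\mathrm C(\rho)$ and (15) hold on some interval $[y_0,\infty)$. Also $y/\overline m_{\rm I}(y)\to\infty$. Part (b) therefore applies whenever $\|x_0\|^2\ge y_0/\underline m_{\rm I}(y_0)$. ∎

The test (16) has a closed form for equal exponents, such as the estimates $\alpha_i=\beta_i=0.88$ of [4].

**Corollary 1.** Let $\alpha_i=\beta_i\in[1/2,1)$ for $i=1,2$, and put $g_i=\sup_{\omega\in\mathbb R}\|\Sigma_q^{1/2}(\mathrm i\omega I-F)^{-1}S_i^{1/2}\|$. A self-consistent stabilizing solution at level $y$ is a Riccati equilibrium if and only if $f_i'(y)g_i^2\le1$ for $i=1,2$.

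*Proof:* See Appendix F. ∎

## V. Illustrative Examples

All values below come from the formulas above, with $n=3$ and $\gamma_i=1$.

### A. Proportional Capabilities

Take the Scenario 1 data of [1]: $B_i=Q_r=\Pi=I$ and $R=\Sigma_q=0.9I$. Let only $\epsilon_2$ differ from its rational value. In the original coordinates,
$$\rho=\underline\rho=\sqrt{0.9},\qquad \mathcal Q_1=I,\qquad \mathcal Q_2=q_2I,\qquad q_2=1-\frac{0.9(\epsilon_2-1)}{\sqrt{2\pi}}.$$
At any $x_0$, a Riccati equilibrium exists if and only if
$$\epsilon_2\le1+\frac{\sqrt{2\pi}}{0.9}\Big(1+\frac1{\sqrt{0.9}}\Big)\approx6.72.$$
By comparison, the solution certified by [1, (28)–(31)] has $P_2>0$ and $0\le W<0.3\sqrt{q_2}\,I$. Substitution in (6) gives $1<[(\sqrt{1.1}+0.1)^2+0.09]q_2$, which requires $\epsilon_2<1.81$.

The Scenario 2 data of [1] are $B_i=R=I$, $\Pi=0.9I$, $Q_r=0.2I$ and $\Sigma_q=1.03I$. There the exact range is
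$$\epsilon_2\ge1+\frac{0.2\sqrt{2\pi}\,(1+\sqrt{0.9})}{1.03}\approx1.95.$$

### B. Noncommuting Data

Let $S_2=\operatorname{diag}(1/8,1/5,1/3)$, $S_1=I+S_2$, $\Sigma_q=I$ and $Q_r=I+\mathbf 1\mathbf 1^T$, where $\mathbf 1=(1,1,1)^T$. Give both players $\alpha_i=\beta_i=0.88$ and $\epsilon_i=2.25$. Then $\rho=1/2$ and
$$\Psi_1=-\Psi_2=L_i=\psi\approx0.437y^{-0.12},\qquad G_+=\tfrac14(9Q_r+3\psi I),\qquad G_-=\tfrac14(Q_r+3\psi I).$$

On $\mathcal I=[10^{-6},\infty)$ one has $\psi\le3$, so $G_+\ge\frac32\psi I$ and $G_-\ge\frac56\psi I$. Hence $H(c,0)\ge2.32\sqrt\psi\,I$ and $\psi\,\overline m_{\rm I}^2\le3/16$, which is (15). Furthermore, $(\rho\tau d\,\overline m_{\rm I})^2<1$ and $H(c,1)\le8I$, so $\underline m_{\rm I}\ge1/8$. Since $\overline m_{\rm I}$ is bounded, a Riccati equilibrium exists whenever $\|x_0\|\ge0.003$.

Condition [1, (31)] would require $\mathcal Q_2>1.04I$, whereas $\lambda_{\min}(\mathcal Q_2)=1-\psi$. It therefore certifies no initial state in this example.

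## VI. Conclusion

For the CPT-based PE game with strictly ordered capabilities, solvability of the AREs has been bounded from both sides with optimal constants, and a capture region has been obtained without a branch assumption. The Nash property of self-consistent stabilizing solutions has been characterized for all capabilities. In linear feedback laws, equilibrium capture beyond the rational criterion requires an evader whose loss exponent is exactly one. Existence for such an evader in Scenario 4 is left for future work.

## Appendix A: Proof of Proposition 1

Let $D_l=y^l+ly^{l-1}(s-y)-s^l$ for $l\in(0,1]$. Then $\mathcal R_i=\epsilon_i\chi_i^-D_{\beta_i}-\chi_i^+D_{\alpha_i}$, with $D_l\ge0$ and $D_1=0$. For $t=s/y$, the weighted arithmetic-geometric mean inequality gives
$$ly^{l-1}\frac{(s-y)^2}{s}-D_l=y^l\Big(t^l+\frac lt-1-l\Big)\ge0.$$
The ratio $sD_l/(s-y)^2$ tends to $0$ as $s\to0$. For $l<1$ it tends to $ly^{l-1}$ as $s\to\infty$. All claims follow, using $\mathcal R_i=(\epsilon_i-1)\chi_i^-D_{\beta_i}$ when $\alpha_i=\beta_i$.

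## Appendix B: Proof of Proposition 3

**(i) Existence.** Since $WEW\le\rho^2\tau^2\|W\|^2I$,
$$G_\pm^{1/2}\le Z_\pm\le G_\pm^{1/2}+\rho\tau\|W\|I.$$
As $a+b=1/\rho$, both types satisfy
$$\pm T_j(y,W)\le aZ_-+bZ_+\le K+\tau\|W\|I. \tag{25}$$
Because $\tau<1$, the continuous map $T_j(y,\cdot)$ sends every centered closed ball of symmetric matrices with radius at least $\|K\|/(1-\tau)$ into itself. Brouwer's theorem gives a fixed point.

*Type II.* At a fixed point, $\operatorname{sign}(d)W=aZ_-+bZ_+\ge K>0$. Thus $W/d>0$, and (19) shows that $F$ is Hurwitz with $M=W/d$. By (25), $\|W\|\le\|K\|/(1-\tau)$. This proves (22).

*Type I.* Here $F=-(P_1+S_2W)$. Let $W\xi=\nu\xi$ with $\|\xi\|=1$, and put $c=\xi^TS_2\xi\in[\underline c,\bar c]$. Then
$$-2\xi^TF\xi=2\xi^T(P_1+cW)\xi=\xi^T[(1-2bc)Z_++(1+2ac)Z_-]\xi\ge\xi^TH(c,0)\xi>0. \tag{26}$$
On the other hand, (19) gives $d\,\xi^T\Sigma_q\xi=\nu(-2\xi^TF\xi)$. Hence every eigenvalue of $W$ has the sign of $d$. If $d\ne0$, then $W/d>0$ and $F$ is Hurwitz by (19). If $d=0$, then $W=0$ and $F=-(G_+^{1/2}+G_-^{1/2})/2<0$.

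Now let $M\xi=m\xi$ with $\|\xi\|=1$. Since $W=dM$, (26) applies to $\xi$, and (7) gives
$$m=\frac{\xi^T\Sigma_q\xi}{-2\xi^TF\xi}\le\frac{\xi^T\Sigma_q\xi}{\xi^TH(c,0)\xi}\le\overline m_{\rm I}.$$
The last step uses that $H$ is affine in $c$.

It follows that $WEW\le tI$ with $t=(\rho\tau d\,\overline m_{\rm I})^2$. Then $Z_\pm\le(G_\pm+tI)^{1/2}$, and the equalities in (26) give $-2\xi^TF\xi\le\xi^TH(c,t)\xi$. Hence $m\ge\underline m_{\rm I}$.

**(ii) Necessity.** Since $\underline\rho^2S_1-S_2\le0$, identity (20) at $\theta=\pm\underline\rho$ gives $\mathcal Q_1\pm\underline\rho\mathcal Q_2\ge0$. Also $\mathcal Q_1=P_1^2+WS_2W\ge0$. If $\mathcal Q_1\xi=0$, then $P_1\xi=W\xi=0$, so $F\xi=0$ and $\xi=0$.

**(iii) Optimality.** Any pair $\mathcal A>0>\mathcal B$ corresponds, in either scenario, to $\mathcal Q_1>0>\mathcal Q_2$. It is realized at all levels by a rational pursuer and
$$\alpha_2=\beta_2=1,\qquad \epsilon_2=2,\qquad Q_r=\mathcal Q_1,\qquad \Sigma_q=(\mathcal Q_1-\mathcal Q_2)/\chi_2^-.$$
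Choose an orthonormal basis $e_1,\dots,e_n$ in which $S_2=\operatorname{diag}(c_1,\dots,c_n)$ and $c_n=\bar c$.

For $0<r<\rho$, take $\mathcal A=\operatorname{diag}(\delta,\dots,\delta,1)$ with $\delta>0$, and $\mathcal B=-\mathcal A/r$. Then $\mathrm C(r)$ holds. Suppose (6) has a solution. From $WS_2W\le\mathcal A$, one gets $\|We_k\|^2\le\delta/\underline c$ for $k<n$. The matrix $E$ is diagonal, with $E\le I$ and $Ee_n=0$. By (21) and the symmetry of $W$,
$$0\le e_n^TN_+^2e_n\le(1+\rho)(1-\rho/r)+(n-1)\delta/\underline c.$$
This is false for small $\delta$.

Finally, take $\mathcal A=I$ and $\mathcal B=-\operatorname{diag}(1/\rho_k)$, where $\rho_k=\sqrt{c_k/(1+c_k)}$. Part (i), applied to each coordinate, gives a diagonal stabilizing solution. Yet $\mathrm C(r)$ fails for every $r>\underline\rho$.

## Appendix C: Proof of Proposition 4

Let $\mathcal I_0$ be the compact interval with endpoints $y',y''$. Let $\mathcal K$ be the centered closed ball of symmetric matrices with radius $\max_{\mathcal I_0}\|K\|/(1-\tau)$. By (25), $T_j$ maps $\mathcal I_0\times\mathcal K$ continuously into $\mathcal K$. The set
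$$\mathcal Z=\{(y,W)\in\mathcal I_0\times\mathcal K:\ T_j(y,W)=W\}$$
is closed. On $\mathcal Z$, the matrix $F$ is continuous and Hurwitz, so $h=x_0^TMx_0-y$ is continuous. By (14) and (22), $h\ge0$ at points of $\mathcal Z$ with $y=y'$, and $h\le0$ at those with $y=y''$.

Extend $h$ continuously to $\mathcal I_0\times\mathcal K$ by Tietze's theorem, and let $\pi$ be the projection of $\mathbb R$ onto $\mathcal I_0$. By Brouwer's theorem, the map
$$(y,W)\mapsto\big(\pi(y+(y''-y')h(y,W)),\ T_j(y,W)\big)$$
has a fixed point, which lies in $\mathcal Z$. At that point, $h>0$ would force $y=y''$, and $h<0$ would force $y=y'$. Both contradict the endpoint signs. Hence $h=0$.

## Appendix D: Proof of Proposition 5

Fix the deviating player $i$. Write $S=S_i$, $z=\dot x-Fx$ and $\|z\|_i^2=\int_0^\infty z^TS^{-1}z\,dt$. Since $F$ is Hurwitz and $B_i$ is nonsingular, admissible responses correspond exactly to $z\in L^2$. By (18),
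$$x^T\mathcal Q_ix+u^TRu-v^T\Pi v+\tfrac{d}{dt}x^TP_ix=(-1)^{i+1}z^TS^{-1}z.$$
Integrating and using (3) gives, as in the proof of [1, Proposition 4],
$$(-1)^{i+1}\big(J_i-J_i(u^*,v^*)\big)=\|z\|_i^2-\mathcal R_i(\sigma,y). \tag{27}$$

**Sufficiency.** For symmetric $X$ and real $\mu$, put $\Lambda(X,\mu)=F^TX+XF-XSX+\mu\Sigma_q$. Completing the square yields
$$\|z\|_i^2+\mu\sigma-x_0^TXx_0=\|z+SXx\|_i^2+\int_0^\infty x^T\Lambda(X,\mu)x\,dt. \tag{28}$$
Thus $\|z\|_i^2\ge\mathcal E_i(\sigma)$, and the test makes (27) nonnegative.

**Necessity.** It suffices to construct, for each $s>0$, deviations with $\sigma\to s$ and $\|z\|_i^2\le\mathcal E_i(s)+o(1)$. This is a duality statement of the kind studied in [10]. A direct proof using linear feedback follows.

Let $\mathcal J$ be the set of $\mu$ for which $\Lambda(X,\mu)=0$ has a symmetric solution $X_\mu$ with $F_\mu=F-SX_\mu$ Hurwitz. By (28), for any initial state $\xi$,
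$$\xi^TX_\mu\xi=\min_z\,(\|z\|_i^2+\mu\sigma), \tag{29}$$
and the minimum is attained by $z=-SX_\mu x$. In particular, $X_\mu$ is unique. Standard regulator theory gives $[0,\infty)\subset\mathcal J$ and $X_0=0$.

The derivative of $\Lambda$ in $X$ is the invertible Lyapunov operator of $F_\mu$. By the implicit function theorem, $\mathcal J$ is open, $X_\mu$ is smooth, and $M_\mu=dX_\mu/d\mu$ satisfies
$$F_\mu^TM_\mu+M_\mu F_\mu=-\Sigma_q. \tag{30}$$

Let $(\mu_0,\infty)$ be the component of $\mathcal J$ containing $0$. On it, $X_\mu$ is concave by (29), so $M_\mu>0$ is nonincreasing. The equation $\Lambda(X_\mu,\mu)=0$ can be written as
$$(X_\mu-S^{-1}F)^TS(X_\mu-S^{-1}F)=F^TS^{-1}F+\mu\Sigma_q.$$
Therefore $\mu_0>-\infty$ and $\|X_\mu\|\le C(1+|\mu|)^{1/2}$ for a constant $C$. Concavity then gives $M_\mu\le X_\mu/\mu\to0$ as $\mu\to\infty$.

As $\mu\downarrow\mu_0$, the matrix $M_\mu$ is unbounded. Otherwise a subsequence of $(X_\mu,M_\mu)$ would converge to some $(\hat X,\hat M)$ with $\hat M>0$. By (30), $F-S\hat X$ would be Hurwitz. This would put $\mu_0$ in $\mathcal J$, a contradiction.

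Consequently, the vectors $\xi$ for which $\xi^TM_\mu\xi$ stays bounded form a proper subspace $\mathcal V$. For $\xi\notin\mathcal V$, the function $\xi^TM_\mu\xi$ takes every positive value.

Since $x_0\ne0$, there are nonsingular $U_k\to I$ with $\xi_k=U_k^{-1}x_0\notin\mathcal V$. Choose $\mu_k$ with $\xi_k^TM_{\mu_k}\xi_k=s$. The sequence $\mu_k$ is bounded because $M_\mu\to0$. Hence $X_{\mu_k}$ and $F_{\mu_k}$ are bounded. The trajectories $\zeta_k=e^{F_{\mu_k}t}\xi_k$ satisfy $\int_0^\infty\zeta_k^T\Sigma_q\zeta_k\,dt=s$, so they are bounded in $L^2$.

From $x_0$, the stabilizing feedback $z=(U_kF_{\mu_k}U_k^{-1}-F)x$ produces
$$x=U_k\zeta_k,\qquad z=-SX_{\mu_k}\zeta_k+o(1)\ \text{ in }L^2.$$
Thus $\sigma\to s$, and (29) gives
$$\|z\|_i^2=x_0^TX_{\mu_k}x_0-\mu_ks+o(1)\le\mathcal E_i(s)+o(1).$$

**Condition (23).** Write $L=L_i(y)$. If $L=0$, then $\mathcal R_i\le0\le\mathcal E_i$. If $L>0$, (23) makes $(X,\mu)=(\theta M,\ \theta+\theta^2/(4L))$ feasible in (9) for every real $\theta$. The choice $\theta=2L(y-s)/s$ gives
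$$\mathcal E_i(s)\ge L(s-y)^2/s\ge\mathcal R_i(s,y).$$

Conversely, suppose $4kMSM=\Sigma_q$ for some $k>0$. Apply $z=-\theta SMx$ with $\theta=2k(y-s)/s$. Its closed-loop matrix $\tilde F$ satisfies $\tilde F^TM+M\tilde F=-(y/s)\Sigma_q$. So $\tilde F$ is Hurwitz, $\sigma=s$, and $\|z\|_i^2=k(s-y)^2/s$. Nonnegativity of (27) for all $s$ forces $L\le k$, which is (23).

## Appendix E: Proof of Proposition 6

If (24) fails, there is a unit vector $\xi$ with
$$\kappa=\xi^T[\mathcal Q_2(\infty)+Y^T(S_1^{-1}-S_2^{-1})Y]\xi>0.$$
This condition is open, so $p=\xi^Tx_0\ne0$ may be assumed. For $0<\delta<1$, let the evader use
$$B_2v=(Y+I-(1-\delta)\xi\xi^T)x.$$
The closed loop is Hurwitz, and the state lingers near $p\xi$:
$$x(t)=e^{-\delta t}p\xi+e^{-t}(x_0-p\xi).$$

Uniformly in $\delta$, the state $x$ is bounded, and $\dot x$ is bounded in both $L^1$ and $L^2$. Moreover,
$$u^TRu=(Yx)^TS_1^{-1}Yx,\qquad v^T\Pi v=(Yx-\dot x)^TS_2^{-1}(Yx-\dot x).$$
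As $\delta\to0$, it follows that
$$\sigma=\frac{p^2\xi^T\Sigma_q\xi}{2\delta}+O(1),\qquad J_r+\Psi_2(\infty)\sigma=\frac{p^2\kappa}{2\delta}+O(1).$$
Since $-f_2(\sigma)=\Psi_2(\infty)\sigma+o(\sigma)$, one obtains $J_2\to\infty$.

An equilibrium therefore satisfies (24), which implies $n_+(\mathcal Q_2(\infty))\le n_+(S_2^{-1}-S_1^{-1})$. Diagonalizing $S_1$ and $S_2$ by a common congruence shows that the right side equals $n_+(\Delta)$.

## Appendix F: Proof of Corollary 1

The number $g_i$ is the $L^2$ gain from $S_i^{-1/2}z$ to $\Sigma_q^{1/2}x$ at zero initial state. Hence $|\sqrt\sigma-\sqrt y|\le g_i\|z\|_i$. The function $f_i(s)=(\epsilon_i-1)\chi_i^-s^{\beta_i}$ is convex in $\sqrt s$, so
$$\mathcal R_i(s,y)\le f_i'(y)(\sqrt s-\sqrt y)^2.$$
Sufficiency follows from (27). This direction refines the gain estimate used in [1].

For necessity, replace $z$ by $\theta z$ and let $\theta\to\infty$. Then $\sigma=\theta^2\sigma_0+O(\theta)$, where $\sigma_0$ is the value generated by $z$ from the zero state. Since $\beta_i<1$, dividing (27) by $\theta^2$ gives $\|z\|_i^2\ge f_i'(y)\sigma_0$. Taking the supremum over $\|z\|_i=1$ yields $f_i'(y)g_i^2\le1$.
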